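\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Short Proof of the Delay and Efficiency Formulas for the M/MMSP/1 Model of Wi-Fi Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile terminal that loses Wi-Fi can save cellular data by pausing until a deadline expires. Assuming Poisson arrivals and exponential frame sizes, coverage periods and deadlines, Zhou, Ye and Lee modeled this strategy as a queue with a three-state Markov modulated service process (MMSP). They obtained structured formulas for the mean delay and the offloading efficiency from a hybrid embedded Markov chain. We give a short proof of these formulas for every load below capacity. When the service process is indexed by the volume of data sent, the pauses vanish and a two-state Markov chain remains. The formulas then follow from one integral and one geometric sum. When Wi-Fi alone can carry the load, we also prove that delay and efficiency are nondecreasing in the mean deadline, and that an optimal mean deadline exists, possibly zero or infinite. An example shows that the utility can have more than one peak.
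\end{abstract}

\section{Introduction}
A terminal moving through a city meets Wi-Fi hotspots only intermittently. Between two hotspots it can use the cellular network, which costs money, or it can wait, which costs time. Zhou, Ye and Lee \cite{ZYL20,ZYL19} studied a compromise in which the terminal waits until a deadline and then turns to the cellular network.

Their main result concerns a Markovian model of this strategy. For a stable queue, it expresses the mean delay and the offloading efficiency through the probabilities that a frame starts its service in each of three service states. These formulas are then used to choose the deadline that best suits a user.

The difficulty is that successive service times are dependent. In \cite{ZYL20} this is handled by six coupled recursions on two kinds of embedded points, the powers of a $3\times3$ matrix, a second matrix recursion for the waiting time, and two further linear systems. The drift method \cite{GHH24} is a shorter route to a mean delay formula. However, it needs a Poisson equation and a quadratic test function, and it leaves the start service probabilities and the service times to be found separately.

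\subsection{Our approach and contributions}
We ask which channel carries each successive unit of data. A pause carries no data, so the answer is a Markov chain with only two states, whose transition law is a single exponential. Integrating this law against the frame size gives both the state in which a frame ends and the part of it sent by Wi-Fi. The mean service time follows at once, and the waiting time is a geometric sum. The proof of the structured formulas uses no matrix, linear system or test function.

For loads below the Wi-Fi capacity, we also prove two statements that \cite{ZYL20} supports numerically: delay and efficiency are monotone in the mean deadline, and an optimal mean deadline exists in $[0,\infty]$. A third numerical observation, that the utility has a single peak, does not extend to all parameters.

Section \ref{model} gives the model and the statements. Sections \ref{chain} and \ref{delay} contain the whole proof of the structured formulas. Sections \ref{deadline} and \ref{applications} treat the choice of the deadline, Section \ref{related} discusses earlier work, and Section \ref{conclusion} concludes. The Appendix evaluates the generating functions that appear in the formulas.

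\section{Offloading procedure and queueing model}\label{model}
\subsection{Offloading procedure}
Periods without and with Wi-Fi alternate. Their lengths are exponential with rates $r_C>0$ and $r_F>0$, so Wi-Fi is available for a fraction $R=r_C/(r_C+r_F)$ of the time. While it is available, the terminal is in service state 2. On losing it, the terminal pauses (state 0) and draws an exponential deadline with mean $\tau$. If the deadline expires before Wi-Fi returns, the terminal uses the cellular network (state 1) until Wi-Fi returns. The transition rates are therefore $r_F$ for $2\to0$, $1/\tau$ for $0\to1$, and $r_C$ for both $0\to2$ and $1\to2$. For $\tau=0$, state 0 is skipped.

The mean length of a pause, and the probability that it ends in state 2, are
\[
\sigma=\frac{\tau}{r_C\tau+1},\qquad q=r_C\sigma .
\]
The stationary probabilities of the service states are
\begin{equation}\label{pi}
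\pi_0=(1-R)q=r_F\sigma R,\qquad \pi_1=(1-R)(1-q),\qquad \pi_2=R .
\end{equation}

\subsection{Utility function}
Let $D$ be the mean time from the arrival of a frame to its completion, and let $\hat D=\sup_\tau D$. The offloading efficiency $\eta$ is the fraction of all data sent by Wi-Fi. When $\hat D$ is finite, a user with preference weight $a\in[0,1]$ has utility
\[
\mathcal U(\tau)=1-aD/\hat D-(1-a)(1-\eta).
\]

\subsection{M/MMSP/1 queueing model}
Frames arrive in a Poisson process of rate $\lambda>0$ and are served in order of arrival from an infinite buffer. Their sizes are exponential with mean 1. Data are sent at speed $\mu_j$ in state $j$, where $\mu_0=0$ and $\mu_1,\mu_2>0$. Arrivals, sizes, coverage periods and deadlines are all independent. The capacity, and the shares of the two channels in it, are
\[
\hat\mu=\pi_1\mu_1+\pi_2\mu_2,\qquad \theta_j=\pi_j\mu_j/\hat\mu\quad(j=1,2).
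\]

Let $N$ be the number of frames in the system. We use three standard facts, on which \cite{ZYL20} also relies.
\begin{enumerate}
\item If $\lambda<\hat\mu$, the pair formed by $N$ and the service state has a unique stationary law $(p_{n,j})$, and $E[N]<\infty$ \cite[Ch.~6]{Neuts}.
\item Poisson arrivals see this stationary law (PASTA) \cite{Wolff}.
\item $E[N]=\lambda D$ (Little's law) \cite{Little}.
\end{enumerate}

Put $G_j(z)=\sum_n p_{n,j}z^n$. A frame starts its service when it reaches the head of the line. Let $\hat\pi_j$ be the probability that this happens in state $j$. For a frame that starts in state $j$, let $T_j$ be its service time and let $U_j$ be the part of that time spent in state 2. The mean service time is $E[T]=\sum_j\hat\pi_jE[T_j]$. Sums over $j$ run over $0,1,2$.

\subsection{Structured solutions}
Define
\[
\kappa=\frac{r_C}{\mu_1}+\frac{(1-q)r_F}{\mu_2},\qquad
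\beta=\frac1{1+\kappa},\qquad
\delta=\frac{1+r_F\sigma}{\mu_2}-\frac1{\mu_1},
\]
\[
\phi_0=q-\theta_2,\qquad \phi_1=-\theta_2,\qquad \phi_2=1-\theta_2 .
\]

\begin{theorem}[Zhou, Ye and Lee]\label{main}
Let $0\le\tau<\infty$ and $\lambda<\hat\mu$. Then
\begin{align}
D&=\frac1{1-\lambda/\hat\mu}\Big[E[T]+\frac1{1-\beta}\sum_jE[T_j](\pi_j-\hat\pi_j)
-\frac{\beta\sigma}{1-\beta}(\pi_0-\hat\pi_0)\Big],\label{D}\\
\eta&=\mu_2\sum_j\hat\pi_jE[U_j],\label{eta}
\end{align}
where
\begin{gather}
\hat\pi_0=p_{0,0},\qquad
\hat\pi_2=\theta_2+\sum_j\phi_jG_j(\beta)-q\,p_{0,0},\qquad
\hat\pi_1=1-\hat\pi_0-\hat\pi_2,\label{start}\\
\mu_2E[U_j]=\theta_2+\beta\phi_j,\label{U}\\
E[T_j]=1/\hat\mu+\sigma\ind{j=0}+\beta\delta\phi_j.\label{T}
\end{gather}
\end{theorem}

These are equations (15), (17), (24) and (26)--(28) of \cite{ZYL20}. There, \eqref{U} and \eqref{T} are written over the denominator $K=r_F\mu_1+s\mu_2(r_C+\mu_1)$, where $s=r_C\tau+1$. One passes to that form by
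\[
\beta=s\mu_1\mu_2/K,\qquad (1-\beta)\theta_2=sr_C\mu_2/K,\qquad (1-\beta)/\hat\mu=s(r_C+r_F)/K .
\]
We have corrected one misprint. Equation (15c) of \cite{ZYL20} has $1-q$ in place of $q$ in the last term of $\hat\pi_2$, and with that coefficient the three probabilities do not in general sum to one.

\begin{theorem}\label{opt}
Let $\lambda<R\mu_2$. Then $D$ and $\eta$ are continuous and nondecreasing in $\tau\in[0,\infty)$, and
\begin{equation}\label{limit}
\lim_{\tau\to\infty}\eta=1,\qquad
\lim_{\tau\to\infty}D=\hat D=\frac{r_C+R(1-R)\mu_2}{r_C(R\mu_2-\lambda)} .
\end{equation}
Assign these limits to $\tau=\infty$ (pure offloading). Then for every $a\in[0,1]$ the utility attains its maximum at some $\tau^*\in[0,\infty]$.
\end{theorem}

\section{Markov chain indexed by data volume}\label{chain}
\subsection{The channel in use}
Start in service state $j$ with an unlimited supply of data. Let $Z(x)\in\{1,2\}$ be the channel that carries the data just after a volume $x$ has been sent.

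A visit to state 1 carries an exponential volume with rate $r_C/\mu_1$ and is followed by state 2. A visit to state 2 carries an exponential volume with rate $r_F/\mu_2$. It is followed by a pause, which carries nothing and leads to state 1 with probability $1-q$. Hence $Z$ is a two-state Markov chain, with rate $r_C/\mu_1$ for $1\to2$ and rate $(1-q)r_F/\mu_2$ for $2\to1$.

These rates have sum $\kappa$ and, by \eqref{pi}, ratio $\theta_2:\theta_1$. For $j=0,1,2$, the probability that $Z(0)=2$ is $q,0,1$ respectively, which is $\theta_2+\phi_j$. The transition law of a two-state chain therefore gives
\[
P_j\{Z(x)=2\}=\theta_2+\phi_je^{-\kappa x}.
\]

Now send one frame, whose size $S$ is independent of $Z$. Almost surely it ends in service state $Z(S)$. Its Wi-Fi volume is $\mu_2U_j=\int_0^S\ind{Z(x)=2}\,dx$. The density of $S$ and its tail $P\{S>x\}$ both equal $e^{-x}$, so
\begin{equation}\label{key}
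P_j\{Z(S)=2\}=\mu_2E[U_j]=\int_0^\infty e^{-x}\big(\theta_2+\phi_je^{-\kappa x}\big)\,dx=\theta_2+\beta\phi_j .
\end{equation}
This proves \eqref{U}. Since $\phi_i=\ind{i=2}-\theta_2$ for $i=1,2$, it also gives $E_j[\phi_{Z(S)}]=\beta\phi_j$. In words, \emph{serving one frame multiplies the mean of $\phi$ by $\beta$}.

\subsection{Start service probability}
Tag an arriving frame, and suppose it finds $N$ frames and service state $Y_0$. By PASTA, $(N,Y_0)$ has law $(p_{n,j})$. Given this pair, the remaining sizes of the $N$ frames are independent exponentials with mean 1, independent of the future service states. For $1\le k\le N$, let $Y_k$ be the service state when the $k$th of these frames is completed. Applying \eqref{key} to each frame in turn gives
\begin{equation}\label{decay}
E[\phi_{Y_k}\mid N,Y_0]=\beta^k\phi_{Y_0},\qquad 0\le k\le N .
\end{equation}
The tagged frame starts in state $Y_N$, so
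\begin{equation}\label{phihat}
\sum_j\hat\pi_j\phi_j=E[\beta^N\phi_{Y_0}]=\sum_j\phi_jG_j(\beta).
\end{equation}
No frame is completed in state 0, so $\hat\pi_0=p_{0,0}$. The left side of \eqref{phihat} equals $q\hat\pi_0+\hat\pi_2-\theta_2$, and \eqref{start} follows.

\subsection{Mean service time}
By \eqref{key}, a frame that starts in state $j$ sends a mean volume $\theta_2+\beta\phi_j$ by Wi-Fi, and hence $\theta_1-\beta\phi_j$ by the cellular network. Pauses begin at rate $r_F$ in state 2, so its service contains on average $\ind{j=0}+r_FE[U_j]$ pauses. Each lies wholly within the service and has mean length $\sigma$, whatever happened before it. Adding the times spent in the three states,
\[
E[T_j]=\sigma\ind{j=0}+\frac{\theta_1-\beta\phi_j}{\mu_1}+(1+r_F\sigma)\frac{\theta_2+\beta\phi_j}{\mu_2}.
\]
This is \eqref{T}, because \eqref{pi} gives
\begin{equation}\label{avg}
\frac{\theta_1}{\mu_1}+(1+r_F\sigma)\frac{\theta_2}{\mu_2}=\frac{\pi_1+\pi_2+\pi_0}{\hat\mu}=\frac1{\hat\mu}.
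\end{equation}

\section{Properties of the offloading strategy}
\subsection{Mean delay and offloading efficiency}\label{delay}
The tagged frame waits through $N$ services, which begin or resume in states $Y_0,\dots,Y_{N-1}$. Only the first of these states can be 0. We sum \eqref{T} over them and use \eqref{decay}. The mean waiting time is
\begin{align}
W&=\frac{E[N]}{\hat\mu}+\sigma P\{Y_0=0,\,N>0\}+\beta\delta\,E\Big[\frac{1-\beta^N}{1-\beta}\,\phi_{Y_0}\Big]\nonumber\\
&=\frac{\lambda D}{\hat\mu}+\sigma(\pi_0-\hat\pi_0)+\frac1{1-\beta}\sum_j\beta\delta\phi_j\,(\pi_j-\hat\pi_j),\label{W}
\end{align}
by Little's law and \eqref{phihat}. Substitute $\beta\delta\phi_j=E[T_j]-1/\hat\mu-\sigma\ind{j=0}$ from \eqref{T}. The constant $1/\hat\mu$ drops out, since $\pi$ and $\hat\pi$ both sum to one. Thus
\[
W=\frac{\lambda D}{\hat\mu}+\frac1{1-\beta}\sum_jE[T_j](\pi_j-\hat\pi_j)-\frac{\beta\sigma}{1-\beta}(\pi_0-\hat\pi_0),
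\]
and $D=W+E[T]$ gives \eqref{D}. Frames have mean size 1, so $\eta$ is the mean Wi-Fi volume of a frame, which is \eqref{eta}. This completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\subsection{Effect of the deadline}\label{deadline}
We first write the delay in terms of the efficiency. By \eqref{eta} and \eqref{U},
\begin{equation}\label{etaphi}
\eta=\theta_2+\beta\sum_j\hat\pi_j\phi_j .
\end{equation}
Add $E[T]=1/\hat\mu+\sigma\hat\pi_0+\beta\delta\sum_j\hat\pi_j\phi_j$ to \eqref{W}. Since $\beta/(1-\beta)=1/\kappa$ and $\sum_j\pi_j\phi_j=R+q\pi_0-\theta_2$, we get
\[
(1-\lambda/\hat\mu)D=1/\hat\mu+\sigma\pi_0+(\delta/\kappa)(R+q\pi_0-\eta).
\]
Now $\theta_2\kappa=r_C/\mu_1$, and \eqref{avg} says that $\theta_2\delta=1/\hat\mu-1/\mu_1$. Hence $\hat\mu\delta/\kappa=(\mu_1-\hat\mu)/r_C$, and whenever $\lambda<\hat\mu$,
\begin{equation}\label{compact}
(\hat\mu-\lambda)D=1+\mu_1\sigma\pi_0+\frac{(\hat\mu-\mu_1)(\eta-R)}{r_C}.
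\end{equation}
Counting the data sent per unit time on each channel, as in \cite{ZYL19}, also gives
\begin{equation}\label{flow}
\lambda\eta=\mu_2(\pi_2-p_{0,2}),\qquad \lambda(1-\eta)=\mu_1(\pi_1-p_{0,1}).
\end{equation}

To prove Theorem \ref{opt}, let $\lambda<R\mu_2$, so that the queue is stable for every $\tau$. The Appendix shows that $p_{0,2}$ is continuous in $\tau$. By \eqref{flow} and \eqref{compact}, so are $\eta$ and $D$. As $\tau\to\infty$ we have $\pi_1\to0$, so $\eta\to1$ by \eqref{flow}. Also $\sigma\to1/r_C$, $\pi_0\to1-R$ and $\hat\mu\to R\mu_2$, so \eqref{compact} gives the limit of $D$ in \eqref{limit}.

For monotonicity, start the queues for all $\tau$ empty and in state 2, with the same arrivals and coverage periods. Take the $i$th deadline to be $\tau X_i$, with common exponentials $X_i$ of mean 1. Generate completions by two common Poisson clocks of rates $\mu_1$ and $\mu_2$: a tick of clock $j$ removes a frame if one is present and the service state is $j$.

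Raising $\tau$ leaves the periods in state 2 unchanged and shrinks those in state 1. It only deletes opportunities for service, so the queue is at every moment at least as long. Therefore $D=E[N]/\lambda$ and $\eta=\mu_2P\{N>0,\text{ state }2\}/\lambda$ are nondecreasing, and the limit of $D$ is $\hat D$.

Finally, $\mathcal U$ is continuous on the compact interval $[0,\infty]$, so it attains its maximum. This proves Theorem \ref{opt}. \hfill$\blacksquare$

\section{Applications}\label{applications}
\subsection{Evaluating a deadline}
For a stable queue, all the quantities above are explicit in one number, the root $z_0$ of the Appendix. Equation \eqref{root} gives $p_{0,2}$ and $p_{0,0}$. Then \eqref{flow} gives $\eta$, and \eqref{compact} gives $D$. By \eqref{phihat} and \eqref{etaphi}, the sum in \eqref{start} equals $(\eta-\theta_2)/\beta$, so the values $G_j(\beta)$ need not be computed.

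\subsection{A utility with more than one peak}
The search in \cite[Sec.~V-A]{ZYL20} stops as soon as the utility fails to increase, because the curves computed there have a single peak. The following example, with different parameters, shows that this rule is not safe in general.

Take $r_C=r_F=1$, $\lambda=10$, $\mu_2=40$ and $\mu_1=\varepsilon$. Then $R=1/2$, $\sigma=q$ and $\hat D=11/10$. Fix $\tau$ and let $\varepsilon\to0$. By \eqref{flow}, $1-\eta=O(\varepsilon)$ and $p_{0,2}=1/4+O(\varepsilon)$. The balance equations at $(n,j)=(0,0)$ and $(0,1)$ give
\[
11p_{0,1}=\frac{(1-q)p_{0,2}}{1+10q}+\varepsilon p_{1,1}.
\]
Hence \eqref{flow} and \eqref{compact} yield
\begin{align*}
1-\eta&=\frac{\varepsilon(1-q)}{20}\Big[1-\frac1{22(1+10q)}\Big]+O(\varepsilon^2),\\
D&=\frac{11}{10}-2(1-\eta)-\frac{\varepsilon(1-q)}{20}\Big(\frac85+q\Big)+O(\varepsilon^2).
\end{align*}
For $a=11/41$ this gives
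\[
\mathcal U=\frac{30}{41}+\frac{\varepsilon}{82}H(q)+O(\varepsilon^2),\qquad
H(q)=(1-q)\Big[\frac35+q+\frac1{22(1+10q)}\Big].
\]
At $\tau=0,\,1/39,\,1/9$ we have $q=0,\,1/40,\,1/10$ and $H=0.6454\ldots,\ 0.6448\ldots,\ 0.6504\ldots$. So $\mathcal U(1/39)<\mathcal U(0)<\mathcal U(1/9)$ for all sufficiently small $\varepsilon$. The utility first falls and later rises above its initial value.

\section{Related works}\label{related}
Theorem \ref{main} is due to Zhou, Ye and Lee \cite{ZYL20}, and its delay formula already appears in their earlier paper \cite{ZYL19}. They build on the start service probabilities of Mahabhashyam and Gautam \cite{MG05}, the two-state delay formula of Huang and Lee \cite{HL13}, and the hybrid embedded chain of Zhang et al.\ \cite{ZZLY17}. From this line of work we keep the tagged frame, the decay factor $\beta$ and the final use of Little's law. Our contribution is to replace its recursions and linear systems by \eqref{key}.

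Yechiali and Naor \cite{YN71} solved the two-state queue by partial generating functions, and Neuts \cite{Neuts} treated any finite environment by matrix-geometric methods. The appendix of \cite{ZYL20} applies generating functions to the present model and obtains an unstructured expression for $D$ by differentiation. Our Appendix uses the same classical root argument, without the differentiation.

Falin and Falin \cite{FF99}, Dimitrov \cite{Dim11}, and Grosof, Hong and Harchol-Balter \cite{GHH24} express the mean workload or queue length through the solution of a Poisson equation and an empty-queue term. Their results cover general finite environments, whereas our argument uses the fact that only two states transmit. To reach Theorem \ref{main} by their route, one must still solve the Poisson equation, compute $\hat\pi_j$, $E[T_j]$ and $E[U_j]$, and rewrite the empty-queue term in these quantities.

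Measuring time by the work done is a known device. Takine \cite{Tak05}, for example, uses it to reduce a queue with modulated speed to one with constant speed. Charging interruptions to the service they interrupt follows Gaver \cite{Gav62}. What we add is the observation that, in this model, the change of clock removes a state and thereby yields every ingredient of the structured formulas.

\section{Conclusion}\label{conclusion}
Indexed by data volume, the three-state service process of the Markovian offloading model becomes a two-state chain. For every load below capacity, one integral and one geometric sum then give the structured formulas for delay and efficiency. For loads below the Wi-Fi capacity, both quantities are nondecreasing in the mean deadline, and an optimal mean deadline exists in $[0,\infty]$. A search for it should allow for more than one peak.

\appendix[Generating functions of the two-dimensional chain]
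Here we evaluate $p_{0,0}$, $p_{0,2}$ and $G_j$ for $\lambda<\hat\mu$. The proof of Theorem \ref{main} does not use this computation. For $0<z\le1$ put
\[
w=\frac{1-z}{z},\qquad h=\frac{r_F}{1+\sigma\lambda(1-z)},\qquad
A=\mu_1-\lambda z,\qquad B=\mu_2-\lambda z(1+\sigma h).
\]
Multiply the balance equations of the states $(n,0)$ and $(n,1)$ by $z^n$ and sum over $n$. This gives
\begin{equation}\label{g01}
G_0=\sigma hG_2,\qquad (r_C-wA)G_1-(1-q)hG_2=-w\mu_1p_{0,1},
\end{equation}
which also holds for $\tau=0$. The flows between levels $n$ and $n+1$ balance, that is, $\lambda\sum_jp_{n,j}=\sum_j\mu_jp_{n+1,j}$. Multiplying by $z^{n+1}$ and summing,
\begin{equation}\label{cut}
AG_1+BG_2=\mu_1p_{0,1}+\mu_2p_{0,2}=\hat\mu-\lambda,
\end{equation}
where the last equality is the case $z=1$. With $g(z)=(r_C-wA)B+(1-q)hA$, elimination yields
\begin{equation}\label{cramer}
gG_1=(1-q)h(\hat\mu-\lambda)-wB\mu_1p_{0,1},\qquad
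gG_2=r_C(\hat\mu-\lambda)-wA\mu_2p_{0,2}.
\end{equation}

We have $g(z)\to-\infty$ as $z\downarrow0$, and $g(1)=(r_C+r_F)(\hat\mu-\lambda)>0$. So $g$ has a root $z_0\in(0,1)$. At any such root, \eqref{cramer} forces $wA\mu_2p_{0,2}=r_C(\hat\mu-\lambda)>0$. The function $wA$ is strictly decreasing on the subinterval of $(0,1)$ where it is positive, so the root is unique. Letting $z\downarrow0$ in the first equation of \eqref{g01} as well, we obtain
\begin{equation}\label{root}
p_{0,2}=\frac{r_C(\hat\mu-\lambda)z_0}{\mu_2(1-z_0)(\mu_1-\lambda z_0)},\qquad
p_{0,0}=\frac{\sigma r_F}{1+\sigma\lambda}\,p_{0,2}.
\end{equation}
Now \eqref{cut} gives $p_{0,1}$. Equations \eqref{cramer} and \eqref{g01} give each $G_j$ on $(0,1]$, the value at $z_0$ following by continuity.

Finally, $g$ is jointly continuous in $(z,\tau)$, negative on $(0,z_0)$ and positive on $(z_0,1]$. Its signs at two points close to $z_0$, one on each side, persist under a small change of $\tau$. Hence $z_0$, and with it $p_{0,2}$, is continuous in $\tau$ wherever $\lambda<\hat\mu$.

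\end{document}
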